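\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algcompatible}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{\bf One tensor train for all TT-ranks:\\ the optimal quasi-optimality exponent is $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

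\begin{abstract}
In this paper, we ask how well a single tensor train (TT) decomposition of a tensor of order $N$ can serve all TT-ranks at once, as the SVD does for a matrix. If the cores are built from the singular vectors of the unfoldings, every truncation is within a factor $\sqrt{N-1}$ of the best approximation of the same TT-rank. We show that the optimal exponent is $1/4$ rather than $1/2$. Firstly, every tensor has a decomposition all of whose truncations are within a factor $O(N^{1/4}\log^{3/4}N)$ of the best. Secondly, a deterministic polynomial-time algorithm attains this order if the ranks may be enlarged by any fixed factor greater than one. Thirdly, there are tensors for which every choice of cores loses a factor $N^{1/4}/11$. For orthogonal decompositions, a power of $N$ is lost under every constant enlargement of the ranks. Along the way, we prove that the entrywise minimum of an $\epsilon$-TT-rank and an $\epsilon'$-TT-rank is a $\sqrt{\epsilon^2+\epsilon'^2}$-TT-rank, and that some nearly admissible TT-rank lies below each $\epsilon$-TT-rank in most entries.
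\end{abstract}

\section{Introduction}

One singular value decomposition (SVD) of a matrix solves the fixed rank problem for every rank and the fixed precision problem for every tolerance. For the tensor train (TT) format, this role is played by the decomposition built from the singular vectors of the unfoldings \cite{grasedyck,oseledets,ot,vc}. For a tensor of order $N$, its truncation to any TT-rank has at most $\sqrt{N-1}$ times the best possible error. TT-SVD has the same bound, and a factor of at least this size appears in the bounds for its randomized versions in \cite{cwy,hsw}.

Rank selection relies on the validity of this estimate for all TT-ranks simultaneously. The greedy TT-SVD of Che, Wei and Yan \cite{cwy}, which follows an idea of Ehrlacher {\it et al.} \cite{ehrlacher}, computes the singular values once and then raises one rank at a time until the estimate meets the tolerance. Ghadiri {\it et al.} \cite{ghadiri} minimize the same estimate under a memory budget. Both methods search through exponentially many incomparable TT-ranks with a single set of singular values, and both inherit the factor $\sqrt{N-1}$.

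More is known when the target rank is fixed in advance and may be exceeded. Mahankali {\it et al.} \cite{mwz} come within a factor $1+\gamma$ of the best approximation of rank $r$, using ranks of order $Nr/\gamma$ up to logarithms. Cedillo Vayson de Pradenne and Cotler \cite{cc} recently reduced the ranks to $O(r/\gamma)$ by shrinking the singular values during the sweep. Thus the dependence on $N$ can be removed if a new train is computed for the given rank.

This raises two questions. {\bf The first question} is whether singular vectors are the best bases for a decomposition that has to serve every TT-rank. {\bf The second question} is whether such a decomposition can have a constant independent of $N$. We answer both in the negative and determine the optimal exponent.

Let $f(\br)$ be the least squared error of an approximation of $\A$ with TT-rank at most $\br$. Let $\A[\br]$ be the train formed by the leading blocks of a given set of cores, and put
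\[
L=1+\lceil\log_2N\rceil .
\]
Our results are the following.
\begin{enumerate}
\item Every tensor has an orthogonal TT decomposition such that
\[
\|\A-\A[\br]\|_F\le 92\,N^{1/4}L^{3/4}\sqrt{f(\br)}\qquad\text{for all }\br
\]
(Theorem \ref{thm:exact}). No rank is enlarged here.
\item For each $\lambda>1$, a deterministic polynomial-time algorithm finds an orthogonal TT decomposition such that
\[
\|\A-\A[\lfloor\lambda\br\rfloor]\|_F\le 14\Big(\frac{\lambda N}{\lambda-1}\Big)^{1/4}L^{3/4}\sqrt{f(\br)}\qquad\text{for all }\br
\]
(Theorem \ref{thm:poly}). It also returns an explicit error estimate of the same quality, which can be used for rank selection.
\item For every even $N\ge6$, there is a tensor for which no cores, orthogonal or not, achieve the factor $N^{1/4}/11$ (Theorem \ref{thm:lower}). For orthogonal decompositions and any fixed $\lambda$, a factor of order $N^{1/8}$ is unavoidable (Theorem \ref{thm:lower2}).
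\item The entrywise minimum of two TT-ranks satisfies $f(\br\wedge\br')\le f(\br)+f(\br')$ (Theorem \ref{thm:min}). We deduce that an almost smallest $\epsilon$-TT-rank exists (Theorem \ref{thm:ref}).
\end{enumerate}
The first result is an existence theorem. It does not give the polynomial-time improvement at prescribed ranks asked for in \cite{simons}. We have not optimized the constants, and our bounds are smaller than $\sqrt{N-1}$ only for very large $N$.

Several ideas come from other areas. Balancing one shared solution against many individual ones is the idea behind universal set cover \cite{jia}. The shrinking sweep is a variant of the one in \cite{cc}, which is related to Frequent Directions \cite{liberty}. The proof of Theorem \ref{thm:ref} adapts the stable lotteries and iterated rounding of committee selection \cite{cjmw,jmw}. The difficulty specific to tensors is that the projectors belonging to different approximations do not commute. Lemma \ref{lem:main} and Theorem \ref{thm:min} deal with this.

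\subsection{Notations and organization}
We follow the notation of \cite{cwy}. Throughout, $\A\in\mathbb{R}^{I_1\times\dots\times I_N}$ is nonzero and $N\ge2$. An index $n\in\{1,\dots,N-1\}$ is called a \emph{cut}. The unfolding $\mathbf{A}_{([n])}$ has $I_1\cdots I_n$ rows and $I_{n+1}\cdots I_N$ columns. Its rank is $R_n$, and $\bR=(R_1,\dots,R_{N-1})$ is the TT-rank of $\A$. A \emph{profile} is a tuple of $N-1$ positive integers. Inequalities, minima $\wedge$ and floors of profiles are entrywise. All projectors are orthogonal, and $\Pi_{\K}$ is the projector onto a subspace $\K$. We write $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order.

Section \ref{sec:pre} collects basic facts. Section \ref{sec:alg} describes the algorithms, and Section \ref{sec:analysis} analyzes them. Section \ref{sec:precision} studies $\epsilon$-TT-ranks and removes the enlargement of the ranks. Section \ref{sec:examples} gives the lower bounds, and Section \ref{sec:conclusion} concludes.

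\section{Preliminaries}\label{sec:pre}

For a profile $\br$ and a cut $n$, define
\begin{gather*}
f(\br)=\min\{\|\A-\B\|_F^2:\ \rank\mathbf{B}_{([n])}\le r_n\text{ for all }n\},\\
d_n(m)=\sum_{i>m}\sigma_i(\mathbf{A}_{([n])})^2 .
\end{gather*}
The Eckart--Young theorem gives
\begin{equation}\label{eq:EY}
\max_n d_n(r_n)\le f(\br).
\end{equation}
As in \cite{cwy}, $\br$ is an \emph{$\epsilon$-TT-rank} of $\A$ if $f(\br)\le\epsilon^2\|\A\|_F^2$.

A \emph{left operator at $n$} is a linear map on tensors that multiplies the $n$-th unfolding by a matrix from the left. It acts only on the modes $1,\dots,n$, so it is also a left operator at every later cut. A \emph{right operator at $n$} multiplies the $n$-th unfolding from the right. A left operator at $n$ commutes with every right operator at a cut $n'\ge n$.

A \emph{chain} is a sequence of projectors $\Id=P_0\succeq P_1\succeq\dots\succeq P_{N-1}$ in which $P_n$ is a left operator at $n$. Its \emph{size} at $n$ is the rank of the matrix of order $I_1\cdots I_n$ that defines $P_n$. The TT-rank of $P_{N-1}\A$ is bounded by these sizes. Conversely, the projectors onto the column spaces of the unfoldings of a tensor $\B$ form a chain, which we call \emph{the chain of $\B$}. It satisfies $P_{N-1}\B=\B$, and hence
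\begin{equation}\label{eq:chain}
\|\A-P_{N-1}\A\|_F\le\|\A-\B\|_F .
\end{equation}

\subsection{TT decomposition}
Cores $\mathcal{G}_n\in\mathbb{R}^{s_{n-1}\times I_n\times s_n}$ with $s_0=s_N=1$ define the tensor with entries $\mathcal{G}_1(:,i_1,:)\cdots\mathcal{G}_N(:,i_N,:)$. For a profile $\bfm$, the \emph{truncation} $\A[\bfm]$ is the tensor defined by the leading blocks $\mathcal{G}_n(1:m_{n-1},:,1:m_n)$. Here $m_0=m_N=1$, and $m_n$ is replaced by $s_n$ if it is larger.

For each cut, choose an ordered orthonormal basis $\mathbf{v}_{n,1},\dots,\mathbf{v}_{n,R_n}$ of the row space of $\mathbf{A}_{([n])}$. Put $\mathbf{v}_{0,1}=\A$ and $\mathbf{v}_{N,1}=1$. There are unique cores with
\[
\mathbf{v}_{n-1,a}=\sum_{i,b}\mathcal{G}_n(a,i,b)\,\e_i\otimes\mathbf{v}_{n,b}.
\]
We call them an \emph{orthogonal TT decomposition} of $\A$. Let $Q_n$ be the right operator at $n$ that projects each row onto the span of the $\mathbf{v}_{n,b}$ with $b\le m_n$. Expanding one core at a time gives
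\begin{equation}\label{eq:trunc}
\A[\bfm]=Q_{N-1}\cdots Q_2Q_1\A .
\end{equation}
The classical decomposition takes the right singular vectors of $\mathbf{A}_{([n])}$ as the basis.

\section{Algorithms for all TT-ranks at once}\label{sec:alg}

\begin{problem}\label{prob}
Given $\A$ and $\lambda\ge1$, find cores and a number $\alpha$, as small as possible, such that $\|\A-\A[\lfloor\lambda\br\rfloor]\|_F\le\alpha\sqrt{f(\br)}$ for every profile $\br$.
\end{problem}

Singular vectors minimize the loss at each cut separately. They may discard different parts of $\A$ at different cuts when it would have been enough to discard one common part. We detect such common parts with a few auxiliary approximations.

\subsection{Framework for the first algorithm}

\begin{definition}\label{def:ref}
Let $E>0$ and $\kappa,\lambda\ge1$. A tensor $\B$ is an \emph{$(E,\kappa,\lambda)$-reference} for $\A$ if $\|\A-\B\|_F^2\le E$ and
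\[
\#\{n:\ \rank\mathbf{B}_{([n])}>\lambda r_n\}\le\frac{\kappa N f(\br)}{E}\qquad\text{for every profile }\br .
\]
\end{definition}

Algorithm \ref{alg:ref} computes a reference for every $\lambda>1$. Like TT-SVD with a prescribed tolerance, it allots the same loss to every cut. It spends this loss by shrinking all singular values.

\begin{algorithm}[htb]
\caption{A reference by a shrinking sweep}\label{alg:ref}
\begin{algorithmic}[1]
\STATEx {\bf Input:} $\A$ and $E>0$.
\STATEx {\bf Output:} A tensor $\B$ in TT format.
\STATE Set $t=E/N$ and $k_0=1$, and let $\mathbf{Y}_0$ be $\A$ written as one row.
\FOR{$n=1,\dots,N-1$}
\STATE Reshape $\mathbf{Y}_{n-1}$ into a matrix $\M_n$ with $k_{n-1}I_n$ rows. If $\|\M_n\|_F^2\le t$, return $\B=0$.
\STATE Compute the singular values $\sigma_i$ and left singular vectors $\mathbf{u}_i$ of $\M_n$. Find $\delta_n>0$ with $\sum_i\min\{\sigma_i^2,\delta_n\}=t$.
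\STATE Let $\mathbf{F}_n$ have the columns $(1-\delta_n/\sigma_i^2)^{1/2}\mathbf{u}_i$ with $\sigma_i^2>\delta_n$, and let $k_n$ be their number. Set $\mathbf{Y}_n=\mathbf{F}_n^\top\M_n$.
\ENDFOR
\STATE Return the train $\B$ whose cores are the reshaped $\mathbf{F}_1,\dots,\mathbf{F}_{N-1},\mathbf{Y}_{N-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Framework for the second algorithm}
Suppose that $(E,\kappa,\lambda)$-references are available for all $E>0$, with fixed $\kappa$ and $\lambda$. Put
\[
\beta=\sqrt{\kappa N/L},\qquad \tau_i=(2L)^{-2i}\|\A\|_F^2\quad(i=0,1,\dots).
\]
For $1\le m<R_n$, the \emph{level} $\ell_n(m)$ is the integer $i$ with $\tau_{i+1}<d_n(m)\le\tau_i$. It is nondecreasing in $m$. Let $\mathcal{J}$ be the set of levels that occur.

Algorithm \ref{alg:main} assigns a target subspace $\W_n(m)$ to each cut $n$ and rank $m$. The target comes from the reference of level $\ell_n(m)$ if that reference fits into rank $m$, and from the singular vectors otherwise. The targets are then made nested.

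\begin{algorithm}[htb]
\caption{One orthogonal TT decomposition for all TT-ranks}\label{alg:main}
\begin{algorithmic}[1]
\STATEx {\bf Input:} $\A$, and a $(\beta\tau_i,\kappa,\lambda)$-reference $\B^i$ for each $i\in\mathcal{J}$.
\STATEx {\bf Output:} An orthogonal TT decomposition of $\A$.
\STATE For $i\in\mathcal{J}$, let $(P^i_n)_n$ be the chain of $\B^i$, with sizes $\mu^i_n$.
\FOR{$n=1,\dots,N-1$}
\STATE For $i\in\mathcal{J}$, let $T^i_n$ be the product of the $P^{i'}_n$ with $i'\in\mathcal{J}$ and $i'\ge i$, the smaller levels standing on the left. Let $\mathbb{V}^i_n$ be the row space of the $n$-th unfolding of $T^i_n\A$.
\STATE For $i\in\mathcal{J}$, let $\mathbb{U}^i_n$ be spanned by the first $\rho$ right singular vectors of $\mathbf{A}_{([n])}$, where $\rho\ge1$ is minimal with $d_n(\rho)\le\tau_i$.
\STATE Let $\K_n(R_n)$ be the row space of $\mathbf{A}_{([n])}$.
\FOR{$m=R_n-1,\dots,1$}
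\STATE With $i=\ell_n(m)$, set $\W_n(m)=\mathbb{V}^i_n$ if $\mu_n^i\le m$, and $\W_n(m)=\mathbb{U}^i_n$ otherwise.
\STATE Choose $\K_n(m)\subset\K_n(m+1)$ of dimension $m$ that contains $\Pi_{\K_n(m+1)}\W_n(m)$.
\ENDFOR
\STATE Choose an orthonormal basis whose first $m$ vectors span $\K_n(m)$ for every $m$.
\ENDFOR
\STATE Return the cores belonging to these bases.
\end{algorithmic}
\end{algorithm}

The leftmost factor of $T_n^i$ is $P_n^i$, so $\dim\mathbb{V}^i_n\le\mu^i_n$. Hence $\dim\W_n(m)\le m$ in both cases, and the choice of $\K_n(m)$ is possible.

We now count operations, with the usual cubic cost for an SVD. Let $\A$ be given in TT format, with ranks at most $R$ and mode sizes at most $I$. A dense tensor is first converted by TT-SVD without truncation. After right orthogonalization, Algorithm \ref{alg:ref} works on the cores and costs $O(NIR^3)$ operations, and its output has ranks at most $R$.

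Let $\boldsymbol{\Phi}^i_n$ be an orthonormal basis of the column space of $\mathbf{B}^i_{([n])}$, stored in TT format. The spaces $\mathbb{V}_n^i$ are obtained by multiplying the small matrices $(\boldsymbol{\Phi}^i_n)^\top\boldsymbol{\Phi}^{i'}_n$ for consecutive levels $i<i'$, followed by $(\boldsymbol{\Phi}^{\max\mathcal{J}}_n)^\top\mathbf{A}_{([n])}$ written in a basis of the row space. One contraction sweep per level gives these matrices for all $n$. Each level supplies at most two targets at a cut. The total cost is therefore $O((1+|\mathcal{J}|)NIR^3)$. Here $|\mathcal{J}|\le NR$, and $|\mathcal{J}|$ is also at most logarithmic in the ratio of $\|\A\|_F$ to the smallest nonzero singular value of an unfolding.

\section{Theoretical analysis}\label{sec:analysis}

\subsection{An error bound for arbitrary bases}
We first need the classical logarithmic bound for triangular truncation \cite{kp}.

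\begin{lemma}\label{lem:tri}
Let $D_1,\dots,D_{N-1}$ be projectors with mutually orthogonal ranges. For $a=1,\dots,k$, let $(F^a_n)_{n=1}^{N-1}$ be an increasing or decreasing sequence of projectors. Then
\[
\Big\|\sum_nD_nF^1_nF_n^2\cdots F^k_n\Big\|\le L^k .
\]
\end{lemma}
\begin{proof}
We show that $\|\sum_nD_nXF_n\|\le L\|X\|$ for every operator $X$ and every monotone sequence $(F_n)$. The lemma follows by applying this $k$ times, starting from $X=\Id$.

After reversing the order if necessary, $F_n=\sum_{m\le n}\Delta_m$, where the $\Delta_m$ are projectors with mutually orthogonal ranges. Divide the pairs $m\le n$ into the diagonal and at most $\lceil\log_2N\rceil$ further classes, according to the highest binary digit in which $m$ and $n$ differ. Each class is a union of rectangles with disjoint row sets and disjoint column sets. The sum of $D_nX\Delta_m$ over one class is thus block diagonal, and it has norm at most $\|X\|$.
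\end{proof}

The next lemma says that a part of $\A$ discarded by a chain is paid for once, and not at every cut.

\begin{lemma}\label{lem:main}
Let $(P^0_n),\dots,(P^p_n)$ be chains. Put $T_n=P^0_nP^1_n\cdots P^p_n$ and $\mathcal{Y}_k=\A-P^k_{N-1}\A$. For each cut $n$, let $Q_n$ be a projector that is a right operator at $n$. Then
\[
\|\A-Q_{N-1}\cdots Q_1\A\|_F\le\sum_{k=0}^p\big(1+(k+1)L^k\big)\|\mathcal{Y}_k\|_F+\Big(\sum_{n=1}^{N-1}\|(\Id-Q_n)T_n\A\|_F^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $C_n=Q_{N-1}\cdots Q_n$ and $C_N=\Id$. We have
\[
C_nT_{n-1}-C_{n+1}T_n=C_n(T_{n-1}-T_n)-C_{n+1}(\Id-Q_n)T_n .
\]
Summing over the cuts and using $T_0=\Id$ gives
\begin{equation}\label{eq:three}
\A-C_1\A=(\Id-T_{N-1})\A-\sum_nC_n(T_{n-1}-T_n)\A+\sum_nC_{n+1}(\Id-Q_n)T_n\A .
\end{equation}

The last sum is handled as in the noncommutative union bound \cite{sen}. It equals $\mathcal{X}_{N-1}$, where $\mathcal{X}_0=0$ and $\mathcal{X}_n=Q_n\mathcal{X}_{n-1}+(\Id-Q_n)T_n\A$. The two summands are orthogonal, so $\|\mathcal{X}_{N-1}\|_F^2\le\sum_n\|(\Id-Q_n)T_n\A\|_F^2$.

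For the other terms, put $S^k_n=P^0_n\cdots P^{k-1}_n(\Id-P^k_n)$. Then $\Id-T_n=\sum_kS^k_n$. Since $P^k_{N-1}\preceq P^k_n$, we have $S^k_n\A=S^k_n\mathcal{Y}_k$. The first two terms on the right of \eqref{eq:three} therefore equal
\[
\sum_k\Big(S^k_{N-1}-\sum_nC_n(S^k_n-S^k_{n-1})\Big)\mathcal{Y}_k .
\]
As $\|S_{N-1}^k\|\le1$, it remains to prove that
\begin{equation}\label{eq:transform}
\Big\|\sum_nC_n(S^k_n-S^k_{n-1})\Big\|\le(k+1)L^k .
\end{equation}

Write $S^k_n=F^0_n\cdots F^k_n$, where each $(F^a_n)_n$ is a monotone sequence of projectors. Then
\[
S^k_n-S^k_{n-1}=\sum_{a=0}^kF^0_n\cdots F^{a-1}_n\,(F^a_n-F^a_{n-1})\,F^{a+1}_{n-1}\cdots F^k_{n-1}.
\]
Fix $a$. Up to a sign independent of $n$, the differences $F^a_n-F^a_{n-1}$ are projectors $D_n$ with mutually orthogonal ranges. All factors in the last display are left operators at $n$, so they commute with $C_n$. The contribution of $a$ to the sum in \eqref{eq:transform} is hence
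\[
\pm\Big(\sum_nF^0_n\cdots F^{a-1}_nD_n\Big)\Big(\sum_nD_nC_nD_n\Big)\Big(\sum_nD_nF^{a+1}_{n-1}\cdots F^k_{n-1}\Big).
\]
The middle factor has norm at most $1$. By Lemma \ref{lem:tri} and its transpose, the outer factors have norms at most $L^a$ and $L^{k-a}$. This proves \eqref{eq:transform}.
\end{proof}

\subsection{The case for Algorithm \ref{alg:main}}
For $m<R_n$, let $h_n(m)$ be the sum of the $\tau_i$ over all $i\in\mathcal{J}$ with $i\ge\ell_n(m)$ and $\mu^i_n>m$. For $m\ge R_n$, let $h_n(m)=0$. Our error estimate is
\begin{equation}\label{eq:Psi}
\Psi(\bfm)=12L\Big(\beta\max_nd_n(m_n)\Big)^{1/2}+\Big(\sum_nh_n(m_n)\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:flag}
Let $m<R_n$, and let $j\in\mathcal{J}$ satisfy $j\le\ell_n(m)$. If $Q_n$ projects the rows onto $\K_n(m)$, then $\|(\Id-Q_n)T^j_n\A\|_F^2\le h_n(m)$.
\end{lemma}
\begin{proof}
For subspaces $\K,\W$ and a vector $\mathbf{x}$, the two terms of
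\[
\mathbf{x}-\Pi_\K\Pi_\W\mathbf{x}=(\mathbf{x}-\Pi_\K\mathbf{x})+\Pi_\K(\mathbf{x}-\Pi_\W\mathbf{x})
\]
are orthogonal. Hence
\begin{equation}\label{eq:dist}
\dist(\mathbf{x},\Pi_\K\W)^2\le\dist(\mathbf{x},\K)^2+\dist(\mathbf{x},\W)^2 .
\end{equation}
Suppose that the target equals $\W$ on an interval of ranks $a,\dots,b$. Then every $\K_n(c)$ with $a\le c\le b$ contains $\Pi_{\K_n(b+1)}\W$. This holds for $c=b$ by construction. If it holds for $c+1$, then $\Pi_{\K_n(c+1)}$ and $\Pi_{\K_n(b+1)}$ agree on $\W$, so it holds for $c$. By \eqref{eq:dist},
\[
\dist(\mathbf{x},\K_n(a))^2\le\dist(\mathbf{x},\K_n(b+1))^2+\dist(\mathbf{x},\W)^2 .
\]

The ranks $m,\dots,R_n-1$ split into such intervals. Each level $i\ge\ell_n(m)$ gives at most one interval with target $\mathbb{V}^i_n$ and at most one with target $\mathbb{U}^i_n$. The second occurs only if $\mu^i_n>m$. We add the last inequality over these intervals and over the rows $\mathbf{x}$ of the $n$-th unfolding of $T^j_n\A$.

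These rows lie in $\K_n(R_n)$. They also lie in $\mathbb{V}^i_n$ for $i\ge j$, because $T^j_n\A$ is obtained from $T^i_n\A$ by a left operator at $n$. Since $T_n^j$ is a left operator of norm at most $1$, the sum of their squared distances from $\mathbb{U}^i_n$ is at most the corresponding sum for $\A$. That sum is at most $\tau_i$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:general}
For all profiles $\bfm$ and $\br$, the output of Algorithm {\rm\ref{alg:main}} satisfies
\[
\|\A-\A[\bfm]\|_F\le\Psi(\bfm),\qquad \Psi(\lfloor\lambda\br\rfloor)\le14(\kappa N)^{1/4}L^{3/4}\sqrt{f(\br)} .
\]
\end{theorem}
\begin{proof}
If $\bfm\ge\bR$, then $\A[\bfm]=\A$ and $\Psi(\bfm)=0$. Otherwise, let $j$ be the smallest of the levels $\ell_n(m_n)$ with $m_n<R_n$. By the definition of a level,
\begin{equation}\label{eq:tau}
\tau_j\le4L^2\max_nd_n(m_n).
\end{equation}
Apply Lemma \ref{lem:main} to \eqref{eq:trunc}, with the chains of the levels $i\ge j$ in $\mathcal{J}$ taken in increasing order. Then $T_n=T_n^j$. The chain with number $k$ has level at least $j+k$, so \eqref{eq:chain} gives $\|\mathcal{Y}_k\|_F\le(2L)^{-k}\sqrt{\beta\tau_j}$. Moreover,
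\[
\sum_{k\ge0}\big(1+(k+1)L^k\big)(2L)^{-k}\le2+4=6 .
\]
Together with \eqref{eq:tau} and Lemma \ref{lem:flag}, this proves the first inequality.

Now let $\bfm=\lfloor\lambda\br\rfloor\ge\br$. By \eqref{eq:EY}, the first term of $\Psi(\bfm)$ is at most
\[
12L\sqrt{\beta f(\br)}=12(\kappa N)^{1/4}L^{3/4}\sqrt{f(\br)}.
\]
For the second term, we have
\[
\sum_nh_n(m_n)\le\sum_{i\in\mathcal{J},\ i\ge j}\tau_i\cdot\#\{n:\mu^i_n>\lambda r_n\}.
\]
By Definition \ref{def:ref}, each summand on the right is at most $\kappa Nf(\br)/\beta$. We use this for $j\le i<j+L$. For $i\ge j+L$ we use the bound $N\tau_i$. Since $\tau_j\le4L^2f(\br)$ and $(4L^2)^{L-1}\ge N^4$, these remaining summands add up to at most $f(\br)$. Hence
\[
\sum_nh_n(m_n)\le\big(L^{3/2}\sqrt{\kappa N}+1\big)f(\br)\le2L^{3/2}\sqrt{\kappa N}\,f(\br),
\]
and $12+\sqrt2<14$ completes the proof.
\end{proof}

\subsection{The case for Algorithm \ref{alg:ref}}

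\begin{lemma}\label{lem:shrink}
For every $\lambda>1$, Algorithm {\rm\ref{alg:ref}} returns an $(E,\lambda/(\lambda-1),\lambda)$-reference.
\end{lemma}
\begin{proof}
The squared singular values of $(\mathbf{I}-\mathbf{F}_n\mathbf{F}_n^\top)^{1/2}\M_n$ are $\min\{\sigma_i^2,\delta_n\}$. Thus each completed step lowers the squared norm by exactly $t$, and $k_n\delta_n\le t$. If the algorithm stops early, then $\|\A\|_F^2\le E$, and $\B=0$ is a reference.

Otherwise, let $G$ be the linear map that applies the reshapings and the matrices $\mathbf{F}_1^\top,\dots,\mathbf{F}_{N-1}^\top$ in turn. Then $\|G\|\le1$ and $\B=G^\top G\A$, so
\[
\|\A-\B\|_F^2\le\langle\A,(\Id-G^\top G)\A\rangle=(N-1)t\le E .
\]
Apply the same maps to a best approximation of TT-rank at most $\br$. In place of $\M_n$ we obtain a matrix $\M'_n$ of rank at most $r_n$. Step $n$ lowers the squared distance between the two processed tensors by
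\[
\|(\mathbf{I}-\mathbf{F}_n\mathbf{F}_n^\top)^{1/2}(\M_n-\M_n')\|_F^2\ge t-r_n\delta_n\ge t(1-r_n/k_n),
\]
where the first inequality is the Eckart--Young theorem. These decrements are nonnegative, and their sum is at most $f(\br)$. A cut with $k_n>\lambda r_n$ contributes at least $(1-1/\lambda)E/N$. Since $\rank\mathbf{B}_{([n])}\le k_n$, the claim follows.
\end{proof}

Combining Theorem \ref{thm:general} and Lemma \ref{lem:shrink} gives the following theorem.

\begin{theorem}\label{thm:poly}
Let $\lambda>1$. Algorithms {\rm\ref{alg:ref}} and {\rm\ref{alg:main}} compute, with polynomially many arithmetic operations and SVDs, an orthogonal TT decomposition of $\A$ such that
\[
\|\A-\A[\lfloor\lambda\br\rfloor]\|_F\le14\Big(\frac{\lambda N}{\lambda-1}\Big)^{1/4}L^{3/4}\sqrt{f(\br)}\qquad\text{for every profile }\br .
\]
\end{theorem}

\section{The fixed precision problem}\label{sec:precision}

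To reach $\lambda=1$, we need to understand how different $\epsilon$-TT-ranks of one tensor are related.

\subsection{The minimum of two $\epsilon$-TT-ranks}

\begin{lemma}\label{lem:inertia}
Let $\mathbf{Z}\succeq0$, and suppose that $\M^\top\M-\mathbf{Z}$ has at most $k$ positive eigenvalues. Then there is a projector $\Pi$ of rank at most $k$, with range in the column space of $\M$, such that $\M^\top(\mathbf{I}-\Pi)\M\preceq\mathbf{Z}$.
\end{lemma}
\begin{proof}
Let $\delta>0$. By Sylvester's law of inertia, $\M(\mathbf{Z}+\delta\mathbf{I})^{-1/2}$ has at most $k$ singular values greater than $1$. The projector $\Pi_\delta$ onto the corresponding left singular vectors satisfies $\M^\top(\mathbf{I}-\Pi_\delta)\M\preceq\mathbf{Z}+\delta\mathbf{I}$. Take a limit point of $\Pi_\delta$ as $\delta\to0$.
\end{proof}

\begin{theorem}\label{thm:min}
For all profiles $\br$ and $\br'$, we have $f(\br\wedge\br')\le f(\br)+f(\br')$.
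\end{theorem}
\begin{proof}
For a tensor $\mathcal{X}$, let $\mathbf{G}_n(\mathcal{X})=\mathbf{X}_{([n])}^\top\mathbf{X}_{([n])}$, where $\mathbf{X}_{([0])}$ is a single row. The matrix $\mathbf{G}_n(\mathcal{X})$ is the partial trace of $\mathbf{G}_{n-1}(\mathcal{X})$ over mode $n$. The partial trace is linear and preserves $\preceq$.

Let $(P_n)$ and $(P'_n)$ be the chains of best approximations for $\br$ and $\br'$, and put
\[
\mathbf{H}_n=\mathbf{G}_n(\A-P_n\A)+\mathbf{G}_n(\A-P'_n\A).
\]
We construct a chain $(P''_n)$ with sizes at most $\br\wedge\br'$ such that
\begin{equation}\label{eq:inv}
\mathbf{G}_n(\A-P''_n\A)\preceq\mathbf{H}_n .
\end{equation}
Taking the trace for $n=N-1$ and using \eqref{eq:chain} then proves the theorem.

For $n=0$, both sides of \eqref{eq:inv} vanish. Assume \eqref{eq:inv} for $n-1$. Take the partial trace, and use $P_n\preceq P_{n-1}$ and $P'_n\preceq P'_{n-1}$. This gives
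\[
\mathbf{Z}:=\mathbf{H}_n-\mathbf{G}_n(\A-P''_{n-1}\A)\succeq0 .
\]
Let $\M$ be the $n$-th unfolding of $P''_{n-1}\A$. Then $\M^\top\M-\mathbf{Z}=\mathbf{G}_n(\A)-\mathbf{H}_n$. This matrix is bounded above by $\mathbf{G}_n(P_n\A)$ and also by $\mathbf{G}_n(P'_n\A)$. It therefore has at most $\min\{r_n,r_n'\}$ positive eigenvalues.

Let $P''_n$ be the left operator given by the projector $\Pi$ of Lemma \ref{lem:inertia}. The condition on its range gives $P''_n\preceq P''_{n-1}$, and
\[
\mathbf{G}_n(\A-P''_n\A)=\mathbf{G}_n(\A-P''_{n-1}\A)+\M^\top(\mathbf{I}-\Pi)\M\preceq\mathbf{H}_n .\qedhere
\]
\end{proof}

\begin{remark}
A profile that restricts only the cut $n$ has $f=d_n(r_n)$. Applying Theorem {\rm\ref{thm:min}} to $N-1$ such profiles recovers the bound $f(\br)\le\sum_nd_n(r_n)$ of {\rm\cite{ot}}.
\end{remark}

\subsection{An almost smallest $\epsilon$-TT-rank}

\begin{theorem}\label{thm:ref}
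For every $E>0$, there is a profile $\bmu$ with $f(\bmu)\le E$ such that
\[
\#\{n:\ r_n<\mu_n\}\le\frac{1792\,Nf(\br)}{E}\qquad\text{for every profile }\br .
\]
In particular, an $(E,1792,1)$-reference exists.
\end{theorem}
\begin{proof}
We will have $\bmu\le\bR$, and Theorem \ref{thm:min} gives $f(\br\wedge\bR)=f(\br)$. It is thus enough to treat the finite set $\mathcal{P}$ of profiles $\br\le\bR$ with $\br\ne\bR$. On this set $f>0$, and we may assume that it is nonempty.

\emph{Step 1: a random profile.} Fix a nonempty set $\Gamma$ of cuts and a number $b>0$. For $\bmu\le\bR$ and $\br\in\mathcal{P}$, put
\[
g(\bmu,\br)=\frac{f(\bmu)}{b}+\frac{b\cdot\#\{n\in\Gamma:r_n<\mu_n\}}{|\Gamma|\,f(\br)} .
\]
Let $q$ be any probability distribution on $\mathcal{P}$, and put $\nu(\br)=b\,q(\br)/f(\br)$. Select each $\br\in\mathcal{P}$ independently with probability $1-e^{-\nu(\br)}$. Let $\bmu$ be the entrywise minimum of $\bR$ and the selected profiles. By Theorem \ref{thm:min},
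\[
\mathbb{E}f(\bmu)\le\sum_{\br}\nu(\br)f(\br)=b .
\]
For a fixed cut $n$, let $\nu_m$ be the sum of $\nu(\br)$ over the profiles with $r_n=m$. Then
\[
\sum_{\br}\nu(\br)\,\mathbb{P}(r_n<\mu_n)\le\sum_m\nu_me^{-(\nu_1+\dots+\nu_m)}\le\int_0^\infty e^{-x}\,dx=1 .
\]
Hence $\sum_\br q(\br)\,\mathbb{E}g(\bmu,\br)\le2$. By the minimax theorem, there is one random profile $\bmu\le\bR$ with $\mathbb{E}g(\bmu,\br)\le2$ for all $\br\in\mathcal{P}$.

\emph{Step 2: rounding.} For this random profile, let $c_n$ be the least integer with $\mathbb{P}(\mu_n\le c_n)\ge1/2$. If $r_n<c_n$, then $\mathbb{P}(r_n<\mu_n)>1/2$. Therefore
\[
\#\{n\in\Gamma:r_n<c_n\}\le4|\Gamma|f(\br)/b\qquad\text{for all }\br\in\mathcal{P}.
\]
The set $\Gamma'=\{n\in\Gamma:\mu_n\le c_n\}$ has expected size at least $|\Gamma|/2$. So $|\Gamma'|\ge|\Gamma|/4$ with probability at least $1/3$. By Markov's inequality, $f(\bmu)>8b$ with probability at most $1/4$. Thus some realization satisfies, for all $\br\in\mathcal{P}$,
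\[
f(\bmu)\le8b,\qquad|\Gamma'|\ge|\Gamma|/4,\qquad\#\{n\in\Gamma':r_n<\mu_n\}\le4|\Gamma|f(\br)/b .
\]

\emph{Step 3: iteration.} Let $\Gamma_0$ be the set of all cuts. For $s=0,1,\dots$, apply Steps 1 and 2 to $\Gamma_s$ with $b_s=(7/8)^sE/64$, and put $\Gamma_{s+1}=\Gamma_s\setminus\Gamma'_s$. Stop when no cut remains. Let $\bmu$ be the entrywise minimum of the profiles obtained. Theorem \ref{thm:min} gives $f(\bmu)\le\sum_s8b_s\le E$. Since $|\Gamma_s|\le(3/4)^sN$,
\[
\#\{n:r_n<\mu_n\}\le\frac{256Nf(\br)}{E}\sum_{s\ge0}(6/7)^s=\frac{1792Nf(\br)}{E}.\qedhere
\]
\end{proof}

We now use these references in Algorithm \ref{alg:main}. Since $14\cdot1792^{1/4}<92$, Theorem \ref{thm:general} yields our main result.

\begin{theorem}\label{thm:exact}
Every nonzero tensor $\A$ of order $N\ge2$ has an orthogonal TT decomposition such that
\[
\|\A-\A[\br]\|_F\le92\,N^{1/4}L^{3/4}\sqrt{f(\br)}\qquad\text{for every profile }\br .
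\]
\end{theorem}

\begin{remark}
The estimate \eqref{eq:Psi} can replace the sum $\sum_nd_n(m_n)$ in rank selection. If $\Psi(\bfm)\le\epsilon\|\A\|_F$, then $\A[\bfm]$ meets the tolerance $\epsilon$. Conversely, $\lfloor\lambda\br\rfloor$ passes this test for every $(\epsilon/\alpha)$-TT-rank $\br$, where $\alpha=14(\kappa N)^{1/4}L^{3/4}$. For the test based on $\sum_nd_n(m_n)$, the corresponding factor is $\sqrt{N-1}$. Neither the cores nor the numbers $d_n(m)$ and $h_n(m)$ depend on $\epsilon$.
\end{remark}

\section{Examples and lower bounds}\label{sec:examples}

\subsection{The case of arbitrary cores}
Let $N=2k$, and let every mode have the index set $\{0,1,2\}$. For $\eta,s\in(0,1)$, define
\begin{equation}\label{eq:example}
\A=(\e_0\otimes\e_0+\eta s\,\e_2\otimes\e_2)^{\otimes k}+\eta\,\e_1^{\otimes N}.
\end{equation}
Its TT-rank is $\bR=(3,2,3,\dots,2,3)$. For $S\subset\{1,\dots,k\}$, let $\br^S$ be obtained from $\bR$ by lowering the entries $2l-1$ with $l\in S$ to $2$. We can delete either the last term of \eqref{eq:example} or the term $\e_2\otimes\e_2$ of one factor. This gives
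\begin{equation}\label{eq:opt}
f(\br^S)\le\eta^2,\qquad f(\br^{\{l\}})\le\eta^2s^2(1+\eta^2s^2)^{k-1}.
\end{equation}

\begin{remark}
Let $\eta$ be small and $S=\{1,\dots,k\}$. The classical decomposition then deletes the term $\e_2\otimes\e_2$ from every factor, and its error is at least $\eta s\sqrt{k}$. Letting $s\to1$ shows that singular vectors do lose a factor of order $\sqrt N$.
\end{remark}

\begin{theorem}\label{thm:lower}
For every even $N\ge6$, there is a tensor $\A\in\mathbb{R}^{3\times\dots\times3}$ with the following property. For any cores, of any sizes, some profile $\br\in\{2,3\}^{N-1}$ satisfies
\[
\|\A-\A[\br]\|_F>\tfrac19(N/2)^{1/4}\sqrt{f(\br)}\ge\tfrac1{11}N^{1/4}\sqrt{f(\br)} .
\]
\end{theorem}
\begin{proof}
Put $s=k^{-1/4}$ and $\alpha=k^{1/4}/9$, so that $\alpha s=1/9$. Suppose that, for every $\eta$, the tensor \eqref{eq:example} has cores with $\|\A-\A[\br^S]\|_F\le\alpha\sqrt{f(\br^S)}$ for all $S$.

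\emph{Step 1: the form of the truncations.} Let $\omega_0=\omega_2=1$ and $\omega_1=\sqrt\eta$. For $3\times3$ matrices $\mathbf{Y}_1,\dots,\mathbf{Y}_k$, consider the tensor whose entry at $(i_1,j_1,\dots,i_k,j_k)$ is
\begin{equation}\label{eq:form}
\omega_{i_1}\omega_{j_k}\prod_{l=1}^k\mathbf{Y}_l(i_l,j_l)
\end{equation}
if $j_l=1\Leftrightarrow i_{l+1}=1$ for all $l<k$, and zero otherwise. If every $\mathbf{Y}_l$ equals $\mathbf{D}=\mathrm{diag}(1,1,\eta s)$, this tensor is $\A$. The formula is then a TT decomposition with sizes $\bR$: the bond $2l-1$ carries $i_l$, and the bond $2l$ records whether $j_l=1$.

Since $f(\bR)=0$, the given cores satisfy $\A[\bR]=\A$. Two decompositions whose sizes equal the TT-rank differ only by changes of basis on the bonds \cite{hrs}. So $\A[\br^S]$ has the form \eqref{eq:form}, with $\mathbf{Y}_l=\mathbf{D}$ for $l\notin S$ and $\mathbf{Y}_l=\mathbf{X}_l$ for $l\in S$. Here $\mathbf{X}_l$ is a singular matrix that does not depend on $S$.

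\emph{Step 2: one truncated cut.} Define $\mathbf{H}_l$ by
\[
\omega_i\mathbf{X}_l(i,j)\omega_j=\delta_{i0}\delta_{j0}+\eta\mathbf{H}_l(i,j).
\]
Take $S=\{l\}$ and an index with $(i_l,j_l)=(i,j)$. Fill the earlier positions with ones if $i=1$ and with zeros otherwise. Fill the later positions in the same way according to $j$. The corresponding entry of $\A[\br^S]$ is $\omega_i\mathbf{X}_l(i,j)\omega_j$. By \eqref{eq:opt},
\[
\|\mathbf{H}_l-\mathrm{diag}(0,1,s)\|_F\le\alpha s\,(1+o(1))\qquad(\eta\to0).
\]
In particular, $\mathbf{X}_l(0,0)\to1$. Pass to a sequence $\eta\to0$ along which all $\mathbf{H}_l$ converge, and write $\mathbf{H}_l$ for the limits from now on. Dividing $\det(\e_0\e_0^\top+\eta\mathbf{H}_l)=0$ by $\eta^2$ before taking the limit gives
\begin{equation}\label{eq:det}
\mathbf{H}_l(1,2)\mathbf{H}_l(2,1)=\mathbf{H}_l(1,1)\mathbf{H}_l(2,2).
\end{equation}
We also have $\mathbf{H}_l(1,1)\ge8/9$ and $|\mathbf{H}_l(1,2)|,|\mathbf{H}_l(2,1)|\le1/9$.

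\emph{Step 3: most $\mathbf{H}_l(2,2)$ are large.} Take $S=\{1,\dots,k\}$, and consider the $k$ indices with one pair $(2,2)$ and zeros elsewhere. In the limit, \eqref{eq:opt} gives
\[
\sum_l(\mathbf{H}_l(2,2)-s)^2\le\alpha^2 .
\]
So at most $4\alpha^2/s^2=4k/81$ values of $l$ have $\mathbf{H}_l(2,2)<s/2$. Let $l_1<\dots<l_p$ be the other values. Since $k\ge3$, we have $p-1\ge k/2$. By \eqref{eq:det}, $|\mathbf{H}_l(1,2)\mathbf{H}_l(2,1)|\ge s/4$ for these $l$.

\emph{Step 4: spurious entries.} Take $S=\{l_1,\dots,l_p\}$. For $a<p$, consider the index with the pair $(2,1)$ at $l_a$, the pair $(1,2)$ at $l_{a+1}$, ones between them and zeros elsewhere. The entry of $\A$ is zero. The entry of $\A[\br^S]$, divided by $\eta$, tends to
\[
z_a=\mathbf{H}_{l_a}(2,1)\,\mathbf{H}_{l_{a+1}}(1,2).
\]
Hence $\sum_az_a^2\le\alpha^2$. On the other hand,
\[
\prod_{a<p}|z_a|=\frac{\prod_{l\in S}|\mathbf{H}_l(1,2)\mathbf{H}_l(2,1)|}{|\mathbf{H}_{l_1}(1,2)\mathbf{H}_{l_p}(2,1)|}\ge4(s/4)^p=s(s/4)^{p-1}.
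\]
The inequality of arithmetic and geometric means and the bound $k^{-1/k}\ge1/2$ give
\[
\sum_az_a^2\ge(p-1)\frac{s^2}{16}s^{2/(p-1)}\ge\frac k2\cdot\frac{s^2}{16}\,k^{-1/k}\ge\frac{\sqrt k}{64}>\alpha^2 .
\]
This is a contradiction.
\end{proof}

\begin{remark}
For $\lambda<4/3$, we have $\lfloor\lambda\br\rfloor=\br$ on $\{2,3\}^{N-1}$. So the exponent $1/4$ is optimal in Theorem {\rm\ref{thm:exact}}, and also in Theorem {\rm\ref{thm:poly}} for such $\lambda$. The proof uses only that $\mathbf{X}_l$ is singular and independent of $S$. It therefore applies to every method that inserts a low-rank matrix on each truncated bond of a minimal decomposition without knowing the ranks requested elsewhere.
\end{remark}

\subsection{The case of large $\lambda$}
The next construction resembles the designs used in coded caching \cite{szg}.

\begin{theorem}\label{thm:lower2}
For every $\lambda\ge1$, there are $c>0$ and tensors of arbitrarily large order $N$ such that every orthogonal TT decomposition has a profile $\br$ with
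\[
\|\A-\A[\lfloor\lambda\br\rfloor]\|_F>cN^{1/8}\sqrt{f(\br)} .
\]
\end{theorem}
\begin{proof}
Let $p$ be a power of two with $g:=p-1\ge4\lambda$. The nonconstant rows of a Sylvester--Hadamard matrix give sets $\Sigma_1,\dots,\Sigma_g\subset\{1,\dots,p\}$ of size $p/2$, any two of which share $p/4$ elements.

Let $q\ge2$. A \emph{word} is an element $w\in\{1,\dots,q\}^p$. An \emph{item} is a pair $x=(a,y)$ with $1\le a\le g$ and $y\in\{1,\dots,q\}^{\Sigma_a}$. There are $K=gq^{p/2}$ items. The word $w$ \emph{contains} the $g$ items $x_a(w)=(a,w|_{\Sigma_a})$.

Order the words, and give each word two consecutive modes, so that $N=2q^p$. Each mode has an orthonormal basis $\e_{x,i}$, indexed by the items $x$ and $1\le i\le K$. Put
\[
\mathbf{t}_{x,w}=\begin{cases}K^{-1/2}\sum_i\e_{x,i}\otimes\e_{x,i}&\text{if $w$ contains $x$},\\ \e_{x,1}\otimes\e_{x,1}&\text{otherwise},\end{cases}
\qquad\mathcal{T}_x=\bigotimes_w\mathbf{t}_{x,w},
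\]
and let $\A=\sum_x\mathcal{T}_x$. The $\mathcal{T}_x$ have norm one and use disjoint indices in every mode. The \emph{cut of $w$} is the cut between its two modes.

For each $a$, divide the words into classes according to their letters outside $\Sigma_a$. To such a class $S$, assign the profile $\br$ that equals $2K$ at the cuts of the words in $S$ and equals $\bR$ elsewhere. The $q^{p/2}$ words of $S$ have distinct items $x_a(w)$. For $b\ne a$, they have only $q^{p/4}$ different items $x_b(w)$. Deleting the latter items from $\A$ leaves rank at most $2K$ at the cuts of $S$. Hence
\[
f(\br)\le gq^{p/4}.
\]

Fix an orthogonal TT decomposition. Let $Q_w$ be its projector of rank $\lfloor2\lambda K\rfloor$ at the cut of $w$, and put $\pi_{w,x}=\langle\mathcal{T}_x,Q_w\mathcal{T}_x\rangle\in[0,1]$. At this cut, the $g$ tensors $\mathcal{T}_{x_a(w)}$ have mutually orthogonal row spaces, and their nonzero singular values all equal $K^{-1/2}$. Therefore
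\[
\sum_a\pi_{w,x_a(w)}\le2\lambda\le g/2 .
\]
By averaging, there are $a$ and one of its classes $S$ on which $\pi_{w,x_a(w)}$ has mean at most $1/2$. For the profile of this class, we claim that
\begin{equation}\label{eq:prod}
\langle\mathcal{T}_x,\A[\lfloor\lambda\br\rfloor]\rangle=\prod_{w\in S}\pi_{w,x}\qquad\text{for every item }x .
\end{equation}
To see this, contract \eqref{eq:trunc} with the $\mathbf{t}_{x,w}$, one word at a time. Each contraction commutes with the projectors of later words. The row space at the cut of $w$ is spanned by vectors $\e_{x',i}\otimes\bigotimes_{w'>w}\mathbf{t}_{x',w'}$. So the contraction at $w$ leaves a multiple of $\bigotimes_{w'>w}\mathbf{t}_{x,w'}$. The coefficient is multiplied by $\pi_{w,x}$ if $w\in S$, and it is unchanged otherwise. This proves \eqref{eq:prod}.

Bessel's inequality and convexity now give
\[
\|\A-\A[\lfloor\lambda\br\rfloor]\|_F^2\ge\sum_{w\in S}(1-\pi_{w,x_a(w)})^2\ge\frac{q^{p/2}}4\ge\frac{(N/2)^{1/4}}{4g}f(\br).
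\]
The number $g$ depends only on $\lambda$, and $q$ is arbitrary.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The best constant in Problem \ref{prob} grows like $N^{1/4}$, up to a factor $O(\log^{3/4}N)$, for every fixed $1\le\lambda<4/3$. The classical decomposition by singular vectors loses $N^{1/2}$. For $\lambda>1$, the order $N^{1/4}\log^{3/4}N$ is reached in polynomial time by one shrinking sweep per level, and it comes with an error estimate valid for all TT-ranks and tolerances. By Theorem \ref{thm:lower2}, bounds independent of $N$, such as that of \cite{cc}, cannot hold for all truncations of one orthogonal decomposition.

Two questions remain open. The first is whether the logarithmic factor is needed. The second is the optimal exponent for orthogonal decompositions when $\lambda$ is large, which lies between $1/8$ and $1/4$.

\end{document}
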